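# Nash–Cournot equilibria with minimal environmental fee under joint emission caps: an exact complexity threshold and a smoothed polynomial algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variational equilibria of a Nash–Cournot electricity model with multi-unit firms, firm-specific affine prices, convex quadratic costs and joint linear emission caps. Call a market *dispersed* if its $n$ price slopes satisfy $(\sum_i\beta_i)(\sum_i1/\beta_i)>(n+2)^2$. For every fixed choice of slopes, the number $\nu$ of dispersed markets determines the complexity of the model. If $\nu=0$, an equilibrium with minimal environmental fee is computable in polynomial time. If $\nu=1$, some equilibrium is computable in polynomial time, but minimizing the fee is NP-hard. If $\nu\ge2$, finding any equilibrium is PPAD-complete. We also give an exact algorithm for minimizing the fee. For fixed $\nu$ it has polynomial smoothed complexity when only the $\nu$ demand intercepts are perturbed, uniformly on a fine grid. It applies to all affine variational inequalities on polytopes that are monotone up to a term of fixed rank.

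## 1 Introduction and the Problem Statement

Let $K=\{x\in\mathbb R^N:x\ge0,\ Ax\le b\}$ be nonempty and bounded, where $A$ has $m$ rows, and let $F$ be an affine map. We consider the equilibrium problem

$$\text{Find }x\in K\text{ such that }\langle F(x),y-x\rangle\ge0\quad\forall y\in K.\tag{EP}$$

Its solution set, which is nonempty, is written $\mathrm{Sol}(EP)$. A *fee* is a function $g$ on $\mathbb R^m$ that is the sum of a convex quadratic and of terms $\gamma_i\max\{v_i-d_i,0\}$ with $\gamma_i\ge0$. Our main concern is the selection problem

$$\min\{g(Ax):x\in\mathrm{Sol}(EP)\}.\tag{MF}$$

Solving (MF) also settles the split feasibility problem

$$\text{Find }x^*\in\mathrm{Sol}(EP)\text{ such that }g(Ax^*)\le g(Ax)\quad\forall x\in K.\tag{SEP}$$

Yen, Muu and Huyen [19] proposed (SEP) as a model of electricity production. There $Ax$ lists the polluting materials used, and firm $i$ receives the price $\alpha-\beta_is$ when the total output is $s$. Their algorithm builds on the projection method of [15] and rests on a paramonotonicity assumption.

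With unequal slopes, however, the operator of this model need not even be monotone (Lemma 6). In [19] the set $K$ is a product of the firms' strategy sets. The difficulty can then be removed, because dividing the profit of firm $i$ by $\beta_i$ gives a convex program. This rescaling is not available when firms share emission caps or other coupled constraints, as in the electricity model [2] on which [19] is based. The model with unequal slopes and joint emission caps is used as a nonmonotone test problem in [20].

We determine for exactly which slopes this jointly constrained model is tractable. We allow several markets, such as regions or load periods. A market is **dispersed** if the slopes of its $n$ firms satisfy

$$\Big(\sum_{i=1}^n\beta_i\Big)\Big(\sum_{i=1}^n\frac1{\beta_i}\Big)>(n+2)^2.\tag{1}$$

For two firms this means a slope ratio above $7+4\sqrt3$. If half of the slopes equal $1$ and half equal $1+\varepsilon$, then (1) holds for all large $n$.

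Fix any rational slopes and let $\nu$ be the number of dispersed markets. The generating units, convex quadratic costs, intercepts, caps and fee form the input. Theorem 2 gives the following classification.

| | Finding an equilibrium | Minimizing the fee |
|---|---|---|
| $\nu=0$ | polynomial | polynomial |
| $\nu=1$ | polynomial | NP-hard, even within any constant factor |
| $\nu\ge2$ | PPAD-complete | NP-hard, even within any constant factor |

For fixed $\nu$ the hardness is fragile. Perturb the $\nu$ intercepts uniformly on a fine grid of width $\sigma$, leaving all other data arbitrary. Our algorithm then solves (MF) exactly in expected time $(1+\rho S/\sigma)^\nu$ times a polynomial. Here $S$ bounds the total output and $\rho$ measures the excess in (1) (Theorems 1 and 3).

Several earlier results are close to ours. Without joint constraints, search over the total output goes back to [11], and [6] gives a polynomial algorithm for firm-specific affine prices and quadratic costs. Complexity thresholds for network Cournot games with nonlinear demand appear in [5]. Our bisection for $\nu=1$ is analogous to the algorithm for rank-one bimatrix games in [1]. Our reductions use Mehta's encoding of circuits by linear programs [10].

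Quadratic programming is NP-hard with one negative eigenvalue [12], and can be approximated by subdivision when the number of such eigenvalues is fixed [18]. Smoothed analysis was introduced in [17]. It was applied in [7] to low-rank quasi-concave minimization over integral polytopes. Here there is no potential, the polytope is arbitrary, and the whole equilibrium set is computed.

Section 2 collects known facts. Section 3 presents the algorithm for the general problem and then treats the electricity model.

## 2 Preliminaries

All data are rational and written in binary. The symbol $\mathbf 1$ denotes a vector of ones. A matrix $H$, not necessarily symmetric, is *positive semidefinite* if $w^THw\ge0$ for all $w$. A variational inequality with a continuous operator on a nonempty compact convex set has a solution.

**Lemma 1** (i) ([8]) *Convex quadratic programs can be solved exactly in polynomial time.*

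(ii) ([16, Ch. 10]) *The vertices and the finite optimal value of a linear program of size $L$ have size polynomial in $L$. In particular, a positive optimal value is at least $2^{-\mathrm{poly}(L)}$.*

**Lemma 2** ([3, Theorem 3.1.7]) *Let $H$ be positive semidefinite and let $\bar w$ solve*

$$w\ge0,\qquad Hw+h\ge0,\qquad w^T(Hw+h)=0.\tag{2}$$

*Then the solution set of (2) is*

$$\{w\ge0:\ Hw+h\ge0,\ (H+H^T)(w-\bar w)=0,\ h^T(w-\bar w)=0\}.$$

When (2) is solvable, a solution is found by minimizing the convex function $w^T(Hw+h)$ subject to the two inequalities. Hence the whole solution set is computable in polynomial time.

A *linear circuit* computes a map $\phi:[0,1]^\mu\to\mathbb R^\mu$ using rational constants, addition, multiplication by constants and maxima. We use the normal form

$$y_j(t)=\max\{0,\ell_j(t,y_1(t),\dots,y_{j-1}(t))\}\quad(j=1,\dots,d),\qquad\phi(t)=Zy(t),\tag{3}$$

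where the $\ell_j$ are affine and $Z$ is a matrix. It is obtained from the identities $\max\{a,b\}=a+(b-a)_+$ and $a=a_+-(-a)_+$. After division by a bound of polynomial size, we may assume that $y(t)\in[0,1]^d$.

**Lemma 3** (i) ([10]) *Finding a fixed point of a linear circuit that maps $[0,1]^2$ into itself is PPAD-hard.*

(ii) ([4, Proposition 2.2]) *Consider a class of self-maps of rational cubes that can be evaluated in polynomial time and have a common Lipschitz constant. Finding a point that is moved by at most a given rational $\varepsilon>0$ is in PPAD.*

## 3 The Algorithm and its Complexity

**Assumptions**

(B1) $F(x)=Jx+\bar q-E^T\xi$, where $E$ has $\nu\ge1$ rows and $\xi\in\mathbb R^\nu$.

(B2) Numbers $\rho,S>0$ are given such that $u^TJu\ge-\frac\rho2\|Eu\|^2$ for all $u\in\mathbb R^N$, and $\|Ex\|_\infty\le S$ for all $x\in K$.

Such $E$ and $\rho$ exist whenever $J+J^T$ has at most $\nu$ negative eigenvalues, as one sees by diagonalizing the quadratic form over $\mathbb Q$.

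For $z\in\mathbb R^\nu$, let $\mathrm{Sol}(z)$ be the solution set on $K$ of the monotone variational inequality with operator

$$x\mapsto(J+\rho E^TE)x+\bar q-E^Tz.$$

Its optimality conditions are (2), with $w=(x,\lambda)\in\mathbb R^D$, $D=N+m$, and

$$H=\begin{pmatrix}J+\rho E^TE&A^T\\-A&0\end{pmatrix},\qquad h=h(z)=\begin{pmatrix}\bar q-E^Tz\\b\end{pmatrix}.$$

By Lemma 4 below, the formula

$$\Psi(z):=z-\rho Ex,\qquad x\in\mathrm{Sol}(z),$$

defines a nonexpansive map, and the equilibria correspond to the roots of $\Psi(z)=\xi$. The essential point is that $\Psi$ does not depend on $\xi$. The construction combines elicitation of monotonicity [13] with Minty's parametrization [9].

A *pattern* is a set $\pi\subseteq\{1,\dots,D\}$. Let $\Omega_\pi$ be the polyhedron of pairs $(w,z)$ such that

$$w\ge0,\quad Hw+h(z)\ge0,\quad w_j=0\ \ (j\in\pi),\quad(Hw+h(z))_j=0\ \ (j\notin\pi).$$

Let $R_\pi$ be its projection onto the $z$-space. Every solution of (2) has at least one pattern.

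### 3.1 Algorithm

Put $\delta_j=2^{1-j}\rho S$. A *cube of level $j$* is a set $\delta_j(a+[0,1]^\nu)$ with $a\in\mathbb Z^\nu$.

**Algorithm 3.1**

*Initialization.* Activate at most $2^\nu$ cubes of level $0$ that each meet, and together cover, $\xi+[-\rho S,\rho S]^\nu$.

*Step $j$* ($j=0,1,\dots$). For each active cube $Q$ of level $j$, with center $c$, solve (2) at $z=c$. This gives $\Psi(c)$ and a pattern $\pi$.

1. If $\|\Psi(c)-\xi\|>\sqrt\nu\,\delta_j/2$, discard $Q$. Otherwise call $Q$ *retained*.
2. For a retained cube, test whether all its vertices lie in $R_\pi$. If they do, $\Psi$ is affine on $Q$; test whether it is injective there.
3. If both tests succeed, solve $\Psi(z)=\xi$ in $Q$. If there is a root $z$, record $\mathrm{Sol}(z)$.
4. If a test fails, split $Q$ into $2^\nu$ active cubes of level $j+1$.

When no active cube remains, minimize $g(Ax)$ over each recorded set and return the best point.

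*Safeguard.* In parallel, alternating elementary operations, list the $2^D$ polyhedra $\Omega_\pi\cap\{z-\rho Ex=\xi\}$ and minimize $g(Ax)$ over their union. Stop when either procedure finishes.

**Remark 1** The algorithm is deterministic and uses no information about the perturbation considered below. Rule 1 is the usual Lipschitz exclusion test.

**Theorem 1** *Assume (B1) and (B2), and fix $\nu$.*

(i) *Algorithm 3.1 returns $\mathrm{Sol}(EP)$, as a finite union of projections of polyhedra, together with an exact solution of (MF).*

(ii) *Let $\sigma>0$, let $k\ge3D$ be an integer, and put $\tau=2^{-k}\sigma$. Let $\xi-\xi^0$ be uniformly distributed on $\{0,\tau,\dots,\sigma-\tau\}^\nu$. Then the expected running time is at most*

$$(1+\rho S/\sigma)^\nu\,\mathrm{poly}(L,k),$$

*where $L$ is the size of the unperturbed data, including $\xi^0$ and $\sigma$.*

(iii) *Finding one solution of (EP) is in PPAD. If $\nu=1$, it can be done in polynomial time for every $\xi$.*

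The proof uses two lemmas.

**Lemma 4** *The map $\Psi$ is well defined, nonexpansive, and affine on each $R_\pi$. Moreover, $\|z-\Psi(z)\|_\infty\le\rho S$ and*

$$\mathrm{Sol}(EP)=\bigcup_{\Psi(z)=\xi}\mathrm{Sol}(z).\tag{4}$$

*Proof* Let $x\in\mathrm{Sol}(z)$, $x'\in\mathrm{Sol}(z')$ and $e=E(x-x')$. Adding the two variational inequalities and using (B2) gives

$$\langle z-z',e\rangle\ge(x-x')^TJ(x-x')+\rho\|e\|^2\ge\tfrac\rho2\|e\|^2.$$

Hence $\|z-z'-\rho e\|^2\le\|z-z'\|^2$, so $\Psi$ is well defined and nonexpansive. Its graph over $R_\pi$ is a linear image of $\Omega_\pi$ and is therefore convex. Thus $\Psi$ is affine on $R_\pi$. The bound on $z-\Psi(z)$ follows from (B2).

Finally, if $z=\xi+\rho Ex$, the operator defining $\mathrm{Sol}(z)$ takes the value $F(x)$ at $x$. This gives both inclusions in (4). □

**Lemma 5** *There is a union $\mathcal H$ of at most $4^D$ affine hyperplanes of $\mathbb R^\nu$, independent of $\xi$, with the following property. It contains $\Psi(\partial R_\pi)$ for every $\pi$, and it contains $\Psi(R_\pi)$ whenever $\Psi$ is not injective on $R_\pi$.*

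*Proof* If $R_\pi$ has empty interior, or $\Psi$ is not injective on it, then $\Psi(R_\pi)$ lies in one hyperplane. Otherwise the image of each facet of $R_\pi$ lies in one hyperplane.

The preimages of distinct facets are distinct nonempty faces of $\Omega_\pi$. There are at most $2^D$ such faces, since $\Omega_\pi$ is defined by equations and $D$ inequalities. As there are $2^D$ patterns, the bound follows. □

*Proof of Theorem 1.* **Claim 1:** *The output is correct.*

By Lemma 4, every root of $\Psi(z)=\xi$ lies in an initial cube, and a cube containing a root is never discarded. If the subdivision finishes, (4) shows that it has recorded all of $\mathrm{Sol}(EP)$. The safeguard is also correct by (4), and it finishes after $2^D$ convex quadratic programs. This proves (i).

Let $j^*$ be the first level with $\delta_{j^*}\le\tau$. It is polynomially bounded in $L$ and $k$.

**Claim 2:** *At each level $j\le j^*$, the expected number of retained cubes is at most*

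$$(\sqrt\nu+2)^\nu(1+6\rho S/\sigma)^\nu.$$

This is clear for $j=0$. Let $1\le j\le j^*$, so that $\tau<2\delta_j$. Whatever the value of $\xi$, all examined cubes lie in $\xi^0+[-3\rho S,\sigma+3\rho S]^\nu$. This set contains at most $((\sigma+6\rho S)/\delta_j)^\nu$ cubes of level $j$.

Fix one of them, with center $c$. The point $\Psi(c)$ is not random. For the cube to be retained, each coordinate of $\xi$ must lie in a fixed interval of length $\sqrt\nu\,\delta_j$. This has probability at most

$$\Big(\frac{\sqrt\nu\,\delta_j+\tau}{\sigma}\Big)^\nu\le\Big(\frac{(\sqrt\nu+2)\delta_j}{\sigma}\Big)^\nu.$$

Multiplying the two bounds cancels $\delta_j$ and proves the claim.

**Claim 3:** *The probability that the subdivision splits a cube of level $j^*$ is at most $(2\nu+1)2^{-D}$.*

Suppose that such a cube $Q$ is split. Its center $c$ belongs to $R_\pi$, where $\pi$ is the computed pattern. Either $Q$ contains a boundary point of $R_\pi$, or $Q\subseteq R_\pi$ and $\Psi$ is not injective on $R_\pi$. In both cases $\Psi(z)\in\mathcal H$ for some $z\in Q$. Since $Q$ was retained,

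$$\mathrm{dist}(\xi,\mathcal H)\le\|\xi-\Psi(c)\|+\|c-z\|\le\sqrt\nu\,\tau.$$

A unit normal of a hyperplane has a coordinate of modulus at least $1/\sqrt\nu$. Condition on the other coordinates of $\xi$. For $\xi$ to lie within $\sqrt\nu\,\tau$ of the hyperplane, the remaining coordinate must lie in an interval of length $2\nu\tau$. This has probability at most $(2\nu+1)2^{-k}$. The claim follows from Lemma 5 and $k\ge3D$.

**Claim 4:** *The bound in (ii) holds.*

Up to level $j^*$, all centers, vertices and roots have polynomial size. By Lemmas 1 and 2, each cube costs polynomial time, including the final minimization. Each examined cube is either initial or one of the $2^\nu$ children of a retained cube. Claim 2 therefore bounds the contribution of the runs in which no cube of level $j^*$ is split.

In all other runs the safeguard limits the time to $2^D\mathrm{poly}(L,k)$. By Claim 3, their contribution to the expectation is polynomial.

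**Claim 5:** *Statement (iii) holds.*

For each pattern, consider the linear program

$$\min\{\|z-\rho Ex-\xi\|_\infty:(w,z)\in\Omega_\pi\}.\tag{5}$$

By Lemma 1(ii), some $\varepsilon_0>0$ of polynomial size is smaller than every positive optimal value of these programs. Suppose that $\|\Psi(z)-\xi\|_\infty\le\varepsilon_0$. Then (5), for a pattern found at $z$, has value zero and yields an exact equilibrium.

The map $z\mapsto\xi+z-\Psi(z)$ is a 2-Lipschitz self-map of $\xi+[-\rho S,\rho S]^\nu$ and can be evaluated in polynomial time. Membership in PPAD follows from Lemma 3(ii).

If $\nu=1$, then $\Psi(\xi-\rho S)\le\xi\le\Psi(\xi+\rho S)$. Since $\Psi$ is nonexpansive, bisection reaches the accuracy $\varepsilon_0$ in polynomially many steps. □

### 3.2 The Electricity Model and its Complexity Threshold

There are $n$ firms and $T$ markets. Each generating unit $j$ belongs to one firm and sells in one market. It produces $x_j$ at the cost $\frac12p_jx_j^2+q_jx_j$, where $p_j,q_j\ge0$.

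Let $X^l=B^lx\in\mathbb R^n$ be the vector of the firms' outputs in market $l$, and let $s^l=\mathbf 1^TX^l$. In that market firm $i$ receives the price $\alpha_l-\beta_i^ls^l$, with $\beta_i^l>0$. The system $Ax\le b$ comprises capacities and emission caps, and we require $A\ge0$ and $b\ge0$.

For a unit $j$ of firm $i$ in market $l$, the negative marginal profit is

$$F_j(x)=p_jx_j+q_j-\alpha_l+\beta_i^l(X_i^l+s^l).$$

By an *equilibrium* we mean a solution of (EP) for this $F$. It is a variational equilibrium in the sense of [14], so all firms face the same permit price for each cap. The linear part of $F$ is

$$J=\mathrm{diag}(p)+\sum_l(B^l)^TM^lB^l,\qquad M^l=\mathrm{diag}(\beta^l)(I+\mathbf 1\mathbf 1^T).$$

Define

$$\rho_l=\frac14\Big(\sum_i\beta_i^l-\frac{(n+2)^2}{\sum_i1/\beta_i^l}\Big).$$

Market $l$ is dispersed exactly when $\rho_l>0$. Let $\nu$ be the number of such markets.

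**Theorem 2** *Fix $n$, $T$ and any positive rational slopes.*

(a) *If $\nu=0$, then (MF) can be solved exactly in polynomial time.*

(b) *If $\nu\le1$, an exact equilibrium can be computed in polynomial time.*

(c) *If $\nu\ge1$, deciding whether (SEP) has a solution is NP-complete. Approximating the value of (MF) within any constant factor is NP-hard, even when the fee is the output of a single unit.*

(d) *If $\nu\ge2$, computing an equilibrium is PPAD-complete.*

*Statements (a) and (b) also hold when $n$, $T$ and the slopes are part of the input.*

**Theorem 3** *Let $\nu\ge1$ and $\rho=2\max_l\rho_l$. Let $S>0$ bound the total output of each dispersed market on $K$. Perturb the intercepts of the dispersed markets as in Theorem 1(ii).*

(a) *For fixed $\nu$, Algorithm 3.1 solves (MF) exactly in expected time $(1+\rho S/\sigma)^\nu\,\mathrm{poly}(L,k)$.*

(b) *If $\nu$ is part of the input, no exact algorithm for (MF) has expected time $\mathrm{poly}(L,k,\rho S/\sigma)$, unless $\mathrm{NP}\subseteq\mathrm{ZPP}$.*

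**Remark 2** Consider one dispersed market whose unperturbed prices are nonnegative on $K$. We may take $S=\alpha/\max_i\beta_i$, and then $\rho S\le n\alpha/2$. Thus a relative perturbation $\varepsilon$ of the single number $\alpha$ gives the expected time $(1+n/\varepsilon)\,\mathrm{poly}(L,k)$.

Three lemmas prepare the proofs. The first identifies the threshold. It also provides two directions of which the second influences the first, but not conversely.

**Lemma 6** *For every $h\in\mathbb R^n$ we have $h^TM^lh\ge-\rho_l(\mathbf 1^Th)^2$. If market $l$ is dispersed, there are rational vectors $v^l,u^l$ and a number $\kappa_l>0$ such that*

$$(v^l)^TM^lv^l=-\kappa_l,\qquad(u^l)^TM^lv^l=0,\qquad(v^l)^TM^lu^l=1.\tag{6}$$

*Proof* Omit the index $l$ and put $s=\mathbf 1^Th$. By the Cauchy–Schwarz inequality,

$$h^TMh=\sum_i\beta_i\Big(h_i+\frac s2\Big)^2-\frac{s^2}4\sum_i\beta_i\ \ge\ \frac{s^2}4\Big(\frac{(n+2)^2}{\sum_i1/\beta_i}-\sum_i\beta_i\Big).$$

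For each $s$, equality is attained when $h_i+s/2$ is proportional to $1/\beta_i$.

In a dispersed market, the open set $\{v:v^TMv<0\}$ is therefore nonempty. The slopes are not all equal, so $M\ne M^T$. Choose a rational $v$ in this set with $Mv\ne M^Tv$. These two vectors have the same nonzero inner product with $v$, so they are linearly independent. Hence some rational $u$ satisfies $\langle u,Mv\rangle=0$ and $\langle u,M^Tv\rangle=1$. □

The next lemma shows that caps with nonnegative coefficients can represent an arbitrary polytope.

**Lemma 7** *Let $P=\{y\in[0,1]^d:Wy\le e\}$ be nonempty. Let $\Gamma\ge0$ be diagonal, let $C^l\in\mathbb Q^{n\times d}$ for each market, and let $c\in\mathbb Q^d$. One can construct in polynomial time an instance with the given slopes and with $d$ designated units. Their outputs map the equilibria bijectively onto the solutions of the variational inequality on $P$ with operator*

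$$G(y)=\Big(\Gamma+\sum_l(C^l)^TM^lC^l\Big)y+c.$$

*If each intercept $\alpha_l$ is then raised by $\epsilon_l\in[0,1]$, the same holds with $c$ replaced by $c-\sum_l\epsilon_l(C^l)^T\mathbf 1$.*

*Proof* Give firm 1 units with outputs $y_j,\bar y_j$ ($j\le d$) in market 1. Give each firm $i$ a further unit with output $\zeta_i^l$ in each market $l$. Write $C=C_+-C_-$ for the entrywise decomposition into nonnegative parts. Impose the caps

$$y+\bar y\le\mathbf 1,\qquad\zeta^l+C_+^l\bar y+C_-^ly\le(C_+^l+C_-^l)\mathbf 1,\tag{7}$$

$$W_+y+W_-\bar y\le e+W_-\mathbf 1.$$

The last right-hand side is nonnegative because $P\ne\emptyset$.

Let $\psi(x)$ be the sum of the slacks in (7), and let $\Phi$ be the face of $K$ on which $\psi=0$. On this face,

$$\bar y=\mathbf 1-y,\qquad\zeta^l=C_-^l\mathbf 1+C^ly,$$

and these expressions are nonnegative for all $y\in[0,1]^d$. Hence $\Phi=\{x^0+Uy:y\in P\}$, where $U$ contains an identity block and $B^lU=C^l$.

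Give the unit $y_j$ the quadratic coefficient $\Gamma_{jj}$, and give all other units the coefficient $0$. Choose $q^0$ with $U^T(Jx^0+q^0)=c$, and put $F^0(x)=Jx+q^0$. Then $U^TF^0(x^0+Uy)=G(y)$.

Take a common intercept $\alpha$ and the linear costs $q=\alpha\mathbf 1+q^0+\Lambda\nabla\psi$. This gives $F=F^0+\Lambda\nabla\psi$.

By Lemma 1(ii), there is $\delta>0$ of polynomial size such that $\psi\ge\delta$ at every vertex of $K$ outside $\Phi$. Choose $\Lambda$ of polynomial size such that

$$\Lambda\delta>\Big|\Big\langle F^0(x)-\sum_l\epsilon_l(B^l)^T\mathbf 1,\ x'-x''\Big\rangle\Big|$$

for all $x,x',x''\in K$ and all $\epsilon_l\in[0,1]$. Then choose $\alpha$ so large that $q$ and all prices on $K$ are positive.

For every $x\in K$, each vertex minimizing $\langle F(x),\cdot\rangle$ over $K$ lies in $\Phi$. Hence all minimizers lie in $\Phi$, also after the perturbation. The variational inequalities on $K$ and on $\Phi$ therefore have the same solutions. Since $U^T\nabla\psi=0$, the latter is the stated problem on $P$. □

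The third lemma shows that $\mu$ dispersed markets can simulate any linear circuit in $\mu$ variables.

**Lemma 8** *Suppose that markets $1,\dots,\mu$ are dispersed. Given a circuit (3) and a rational $\varepsilon>0$, one can construct in polynomial time an instance with $\mu$ units whose outputs $t\in[0,1]^\mu$ have the following properties.*

(i) *At every equilibrium, $\langle\phi(t),t'-t\rangle\ge-\varepsilon$ for all $t'\in[0,1]^\mu$.*

(ii) *If $\mu=1$ and $t^0\phi(t^0)>\varepsilon$ for some $t^0\in[0,1]$, then some equilibrium has $t<t^0$.*

*Proof* Let

$$P=\{(t,y)\in[0,1]^{\mu+d}:y_j\ge\ell_j(t,y_1,\dots,y_{j-1})\ \ \forall j\}.$$

This set contains $(t,y(t))$ for every $t$. Let $c_0$ bound the moduli of the coefficients of the $\ell_j$, and put $\omega_j=(2c_0+1)^{d-j}$.

For $(t,y)\in P$, set $\Delta=y-y(t)$. Then $\Delta_j\ge-c_0\sum_{i<j}|\Delta_i|$, and consequently

$$\Delta_j\ge|\Delta_j|-2c_0\sum_{i<j}|\Delta_i|.$$

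Multiply by $\omega_j$ and sum. Since $2c_0\sum_{j>i}\omega_j=\omega_i-1$, we obtain

$$\langle\omega,y-y(t)\rangle\ge\|y-y(t)\|_1\qquad\forall(t,y)\in P.\tag{8}$$

Put $\theta=\varepsilon/(\|\omega\|_1+d)$ and $\Theta=\mathrm{diag}((u^l)^TM^lu^l)_{l\le\mu}$. Choose $\eta>0$ of polynomial size such that

$$\gamma(y):=(\eta/\theta)Z^T\Theta Zy\quad\text{satisfies}\quad\|\gamma(y)\|_\infty\le\tfrac12\ \text{ on }[0,1]^d.$$

Apply Lemma 7 in the variables $(t,y)$ with the following data:

- $C^l(t,y)=t_lv^l+\eta(Zy)_lu^l$ for $l\le\mu$, and $C^l=0$ otherwise;
- $\Gamma=\mathrm{diag}(\kappa_1,\dots,\kappa_\mu,0,\dots,0)$;
- $c=(0,\eta\theta\omega)$.

By (6), the resulting operator is

$$G(t,y)=\eta\big(Zy,\ \theta(\omega+\gamma(y))\big).$$

Let $(t,y)$ be a solution. Testing with $(t,y(t))$ and using (8) gives

$$0\ge\langle\omega+\gamma(y),y-y(t)\rangle\ge\tfrac12\|y-y(t)\|_1.$$

Thus $y=y(t)$. Testing with $(t',y(t'))$ now gives

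$$\langle\phi(t),t'-t\rangle\ge-\theta(\|\omega\|_1+d)=-\varepsilon,$$

which is (i).

For (ii), take a solution for the same operator on $P\cap\{t\le t^0\}$. The same two tests, with $t'=0$, give $t\phi(t)\le\varepsilon$. Hence $t<t^0$. The added constraint is inactive, so this point is also a solution on $P$. □

*Proof of Theorem 2.* **Claim 1:** *Statements (a) and (b) hold, as do the memberships in (c) and (d).*

If $\nu=0$, then $J$ is positive semidefinite by Lemma 6. Apply Lemma 2 to the optimality conditions of (EP), and minimize the fee over the resulting polyhedron. This proves (a).

If $\nu\ge1$, let $Ex$ list the total outputs of the dispersed markets and let $\xi$ list their intercepts. By Lemma 6, (B1) and (B2) hold with $\rho=2\max_l\rho_l$. A bound $S$ is found by linear programming. Theorem 1(iii) gives (b) and membership in PPAD.

A pattern certifies the solvability of (SEP). It is checked by comparing the minima of the fee over $K$ and over $\Omega_\pi\cap\{z-\rho Ex=\xi\}$. This gives membership in NP.

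**Claim 2:** *The hardness statements in (c) hold.*

Take a 3-CNF formula with $a\ge2$ variables. For $t\in[0,1]$, put $r_0=4^at-1$ and

$$\chi_j=\min\{1,\max\{0,r_{j-1}-2^{a-j}+1\}\},\qquad r_j=r_{j-1}-2^{a-j}\chi_j\qquad(j=1,\dots,a).$$

When $r_0\in\{0,\dots,2^a-1\}$, the $\chi_j$ are its binary digits. Give the $j$-th variable the value $\chi_j$ and its negation the value $1-\chi_j$. Let $\chi(t)$ be the minimum, over all clauses, of the largest value of a literal in the clause. Then

$$\phi(t)=-1+4\max\{\chi(t)-\tfrac12,0\}$$

is a linear circuit. Apply Lemma 8 with $\mu=1$ and $\varepsilon=4^{-a}/2$. Add the redundant cap $t\le1$, so that $t$ is a coordinate of $Ax$.

If the formula is satisfiable, then $\phi(t^0)=1$ for some $t^0\in[4^{-a},2^{-a}]$. By Lemma 8(ii), some equilibrium has $t<2^{-a}$.

If it is unsatisfiable, then $\chi\le\frac12$ everywhere, because otherwise rounding the $\chi_j$ would satisfy every clause. Thus $\phi\equiv-1$. By Lemma 8(i), every equilibrium has $t\ge1-\varepsilon>\frac12$.

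For the fee $t$, this gap exceeds any prescribed constant factor once $a$ is large. For the fee $\max\{t-\frac14,0\}$, problem (SEP) is solvable exactly when the formula is satisfiable.

**Claim 3:** *The hardness statement in (d) holds.*

Let $\vartheta$ be a circuit as in Lemma 3(i), and write $\phi(t)=t-\vartheta(t)$ in the form (3). Apply Lemma 8 with $\mu=2$. At any equilibrium, the choice $t'=\vartheta(t)$ gives $\|\phi(t)\|^2\le\varepsilon$.

For each gate, fix an argument that attains the maximum at this $t$. These choices define a polyhedron contained in the graph of $y(\cdot)$. Minimizing $\|Zy\|_\infty$ over it is a linear program with value at most $\sqrt\varepsilon$, and its size is polynomial in the size of the circuit alone.

By Lemma 1(ii), a suitable $\varepsilon$ of polynomial size forces this value to be zero. The program then yields an exact fixed point of $\vartheta$. □

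*Proof of Theorem 3.* Part (a) is Theorem 1(ii), with $E$ and $\xi$ as in Claim 1 of the preceding proof.

For (b), take a 3-CNF formula with $\nu$ variables and three literals per clause. Use $\nu$ markets with the same fixed dispersed slopes, and let $v,\kappa$ be as in (6). Fix a rational $\sigma\in(0,1]$ with $\sigma|\mathbf 1^Tv|\le\kappa/4$. Apply Lemma 7 with

$$P=\{(t,y)\in[0,1]^{2\nu}:y_l\ge|2t_l-1|\ \ \forall l\},$$

$$C^l(t,y)=t_lv,\qquad\Gamma=0,\qquad c=(\tfrac\kappa2\mathbf 1,\tfrac\kappa8\mathbf 1).$$

By (7), we may take $S=O(\nu)$. After the intercepts are raised by $\epsilon_l\in[0,\sigma]$, the $l$-th block of the operator is

$$\big(\kappa(\tfrac12-t_l)-\epsilon_l\mathbf 1^Tv,\ \tfrac\kappa8\big).$$

Its second component is positive, so every solution satisfies $y_l=|2t_l-1|$. Moreover, every point $(t,\mathbf 1)$ with $t\in\{0,1\}^\nu$ is a solution. To see this, test each block against the vertices $(0,1)$, $(1,1)$ and $(\frac12,0)$ of its triangle.

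For each clause, form the sum of the three outputs $t_l$ or $\bar t_l$ that represent the negations of its literals. Let the fee be $\sum_l\bar y_l$ plus the amounts by which these sums exceed $2$. The required rows are added to $A$ as redundant caps.

An equilibrium has zero fee exactly when $t$ is Boolean and satisfies the formula. Hence, for every perturbation, the value of (MF) is zero exactly when the formula is satisfiable. Since $\rho S/\sigma=O(\nu)$, an algorithm as in (b), used with $k=3D$, would decide 3-SAT without error in expected polynomial time. □

**Conclusion.** For affine prices, convex quadratic costs and joint linear caps, inequality (1) marks exactly the slopes for which minimizing the environmental fee is NP-hard. One dispersed market still allows an equilibrium to be computed in polynomial time, whereas two make this task PPAD-complete. These hardness proofs use an unbounded number of units and caps, and numbers of polynomial bit length. For any fixed number of dispersed markets, a small random perturbation of their demand intercepts makes the whole equilibrium set, and an equilibrium of minimal fee, computable in smoothed polynomial time.
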